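\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Dimension-Free Calibration of\\ Multiscale Change Point Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiscale change point statistics are commonly calibrated by a Gaussian approximation. This limits the dimension and the tails of the noise, and it forces the analyst to discount short windows. We give a calibration without these limitations. Consider any scan with windows of length at most $H$, to which one observation contributes at most one unit, and let it run for $T\gg H$ steps after a training sample of size $N$. If $H\log(T/H)=o(N)$, then resampling the training data, combined with a random safety margin, gives an asymptotically exact level, uniformly over all dimensions, noise distributions and weights. The threshold exceeds that of an oracle who knows the noise by at most the margin, which is $\tau+o(1)$ units for $T=N^\tau$ and $H=N^{o(1)}$. For polynomial horizons the condition on $H$ is necessary, and the margin $\tau$ is optimal up to rounding. For unmodified statistics and $T\asymp N$ we give a necessary and sufficient condition for the consistency of resampling.

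We apply the results to sequential monitoring, with logarithmic detection delays, and to simultaneous confidence intervals for asynchronous changes. Neither application needs a moment condition.
\end{abstract}

\section{Introduction}

This paper is about critical values for multiscale change point statistics in high dimensions. We treat the two problems studied by Bastian, Tieplova, D\"ornemann and Kutta \cite{BTDK}: monitoring a data stream after a training period, and constructing simultaneous confidence intervals for the changes in a fixed sample. In both problems a change may affect only a few of the $d$ components, and each component may change at its own time.

A multiscale scan compares the last $h$ observations with the $h$ observations before them, in every component $j$ and for many bandwidths $h$. It raises an alarm at time $t$ if
\begin{equation}\label{e:raw}
\Big|\sum_{i=t-h+1}^{t}(X_{i,j}-X_{i-h,j})\Big|>b_h\qquad\text{for some }j\text{ and }h.
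\end{equation}
Its performance is decided by the thresholds $b_h$. An oracle who knows the law of the noise would choose a shape for $h\mapsto b_h$ and lower the thresholds until the false alarm probability reaches the nominal level $\alpha$. The analyst does not know this law and usually replaces it by a Gaussian one.

That replacement fails on the windows that detect a large change first. A jump of fixed size becomes visible at $h\asymp\log(dN)$, but a sum of $h$ random vectors is in general close to Gaussian only for $h\gg\log^3d$ \cite{CCKK}. Even for $d=1$ the shortest windows can invalidate Gaussian critical values \cite{KM}. The H\"older-Gauss approximations of \cite{BTDK} raise the thresholds on short windows until these windows no longer contribute. They require subgaussian noise and $\log d\lesssim N^c$ with $c<1/12$, and the resulting delay bounds are polynomial in $N$. We ask whether the short windows can be calibrated instead of suppressed, and at what cost relative to the oracle.

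There is an evident obstacle. If the windows have length at most $H$ and the scan runs for $T$ steps, a false alarm in a given stretch of length $H$ has probability of order $H/T$. For $T\gg N$, a training sample of size $N$ typically contains no such event. Nor can the law of the noise be estimated when $d$ is large. We show that rearrangements of the training sample nevertheless estimate this probability with small relative error. Our contributions are the following.
\begin{itemize}
\item[(I)] We prove a relative error bound for resampling estimates of a small probability $p$. It holds on any sample space and replaces the factor $1/p$ of the classical bound by $\log(1/p)$ (Theorem \ref{thm:rel}).
\item[(II)] We calibrate every scan in which one observation has bounded influence. If $T/H\to\infty$ and $H\log(T/H)=o(N)$, the level is asymptotically exact, conditionally on the training sample and uniformly over all laws in all dimensions. The threshold is at most the oracle's plus an explicit margin (Theorem \ref{thm:main}, Corollary \ref{cor:level}). With windows of length $N^{o(1)}$, monitoring for $N^\tau$ steps costs the contribution of $\tau+o(1)$ observations.
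\item[(III)] We construct simultaneous confidence intervals for asynchronous changes without a training sample. Their coverage requires no bound on the dimension or on the total number of changes (Theorem \ref{thm:seg}).
\item[(IV)] We prove matching lower bounds for the window length and the margin, valid for procedures of any form (Theorem \ref{thm:lower}). For $T\asymp N$ we also characterize when an unmodified statistic such as \eqref{e:raw} can be calibrated by resampling (Theorem \ref{thm:iff}).
\end{itemize}

Section \ref{sec:seq} treats sequential detection and contains the main theorem. Section \ref{sec:seg} treats segmentation, optimality and serial dependence. Section \ref{sec:fin} comments on computation. All proofs are in the Supplement.

\subsection{Related literature}

Scale-dependent thresholds go back to \cite{DS}, and their use for simultaneous change point intervals is developed in \cite{Fry}. Monitoring after a training period was formulated in \cite{CSW}. For non-Gaussian noise, K\"ohne and Mies \cite{KM} and Bastian and Kutta \cite{BK} reach the critical H\"older weight and optimal rates. Their Gaussian quantiles are valid for levels below a bound that depends on the noise, and the sample space is fixed. In growing dimension, the calibrations in \cite{BTDK,BD} rest on Gaussian approximations for maxima, whose limits are established in \cite{CCKK}. Unlike our method, Gaussian approximations also cover windows of length proportional to $N$.

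A permutation test of the global null hypothesis in a fixed sample is exact for any statistic. Exactness does not compare its threshold with the oracle's, does not extend to a horizon beyond the sample, and does not give coverage when every component has changes. Arias-Castro et al.\ \cite{ACTW} show that the permutation scan has the oracle's power to first order in scalar exponential families; see also \cite{WP}. An oracle property for permutation thresholds in multiple testing is proved in \cite{MMB} under block independence and sparsity.

The closest method is that of Cobb, Van Looveren and Klaise \cite{CVK}. They set the thresholds of a sliding-window detector by running it on short streams drawn without replacement from the training sample, and they support this by experiments. We use the same resampling, which is a form of subsampling \cite{PR}. Huang, Lam and Liu \cite{HLL} study the effect of a finite sample on rare-event estimates for scalar sums.

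Our proofs use the jackknife inequality \cite{ES} and the entropy argument behind Chang's inequality \cite{IMR}. Theorem \ref{thm:rel} is a relative of the level-$d$ inequalities for global functions \cite{KLM}. We give a direct proof because the sharp margin requires linear dependence on the stability constant. Stabilizing a threshold by noise with exponential tails is a device from differential privacy \cite{DR}, and the condition in Theorem \ref{thm:iff} resembles the absence of boosters in sharp threshold theory \cite{Fri}.

\section{Statistical methodology: Sequential detection}\label{sec:seq}

We first describe a general class of scans and their calibration. We then state the level and oracle guarantees and derive a delay bound from them.

\subsection{Model and method}\label{sec:model}

Observations take values in an arbitrary measurable space $E$. The training data consist of a calibration sample $Y_1,\dots,Y_N$ and of $H$ further observations $X_{1-H},\dots,X_0$, which fill the first window. Then $X_1,\dots,X_T$ arrive one at a time, where $T=mH$. Under the null hypothesis all these variables are independent with a common unknown law $P$. We call the set of times $(c-1)H<t\le cH$ the $c$th \emph{cycle}.

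A \emph{scan} is a family of real-valued statistics
\[
S_t(q)=s_t(X_{t-H+1},\dots,X_t;q),\qquad q\in\R,
\]
where the $s_t$ are measurable and $s_{t+H}=s_t$. The parameter $q$ sets the thresholds. The \emph{plain scan} raises an alarm when $S_t(q)>0$. We write $a^\circ(q)$ for its false alarm probability over $t\le T$. The oracle knows the function $a^\circ$.

Our main example is a clipped version of \eqref{e:raw}. Let $E=\R^d$ and $X_i=\mu_i+\varepsilon_i$ with i.i.d.\ noise. Fix $M>0$, put $\psi(x)=\max\{-M,\min\{x,M\}\}$, and define
\begin{equation}\label{e:scan}
\gamma_j(t,h)=\sum_{i=t-h+1}^{t}\psi(X_{i,j}-X_{i-h,j}),\qquad
S_t(q)=\max_{j\le d}\ \max_{h\le H/2}\frac{|\gamma_j(t,h)|-b_h(q)}{2M}.
\end{equation}
Each $b_h$ may be any continuous non-decreasing map of $\R$ onto $\R$. This includes the H\"older weights $b_h(q)=qN^{1/2-\beta}h^\beta$, the choice $b_h(q)=q\sqrt h$, and the additive penalties of \cite{DS}. Centers, scales or weights may also be estimated on a separate part of the training data. The results then apply conditionally on that part.

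Our detector adds a random safety margin to the plain scan. Fix a level $\alpha\in(0,1/2]$, an integer $k\ge4$ and a rate $\theta>0$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ exponential variables with rate $\theta$, independent of the data. The detector raises an alarm at time $t$ if
\begin{equation}\label{e:det}
S_t(q)>r-\xi_{\lceil t/H\rceil},\qquad\text{where}\quad r=\frac1\theta\log\frac{km}{\alpha}.
\end{equation}
We call $r$ the \emph{margin} and write $a(q)$ for the false alarm probability of \eqref{e:det} over $t\le T$. Let $W_c(q)$ be the maximum of $S_t(q)$ over cycle $c$.

\begin{alg}[Calibration]\label{alg}\leavevmode
\begin{enumerate}
\item Put $B=(k+1)H$, $\ell=-\log(1-\alpha)$ and $p^*=k\ell/m$.
\item Read $x\in E^B$ as the data of cycles $0,\dots,k$. Given these data, the probability of an alarm in cycles $1,\dots,k$ is
\[
f_q(x)=1-\prod_{c=1}^k\big(1-\min\{1,e^{\theta(W_c(q)-r)}\}\big).
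\]
\item Let $U_N(f_q)$ be the average of $f_q(Y_{i_1},\dots,Y_{i_B})$ over all tuples of distinct indices.
\item Return $\hat q=\inf\{q:U_N(f_q)\le p^*\}$.
\end{enumerate}
\end{alg}

The detector is run with $q=\hat q$. Its false alarm probability given the calibration sample is $a(\hat q)$. For the scan \eqref{e:scan} we may continue after an alarm and \emph{flag} component $j$ at time $t$ if, for some $h\le H/2$,
\begin{equation}\label{e:flag}
|\gamma_j(t,h)|>b_h(\hat q)+2M\big(r-\xi_{\lceil t/H\rceil}\big).
\end{equation}
An unchanged component has the same statistics as under the null hypothesis. The conditional probability of flagging any unchanged component is therefore at most $a(\hat q)$.

\subsection{Theoretical analysis}

Our only assumption concerns the statistic. Nothing is assumed about $E$ or $P$.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}
\item[(A-1)] For all $t$ and $x$, the map $q\mapsto s_t(x;q)$ is continuous and non-increasing. It tends to $\infty$ as $q\to-\infty$ and has a limit in $[-\infty,0]$ as $q\to\infty$.
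\item[(A-2)] If $x,y\in E^H$ differ in one observation, then $|s_t(x;q)-s_t(y;q)|\le1$.
\end{enumerate}
\end{ass}

The scan \eqref{e:scan} satisfies Assumption \ref{ass}, because each observation enters at most one summand of $\gamma_j(t,h)$.

The next result takes the place of the Gaussian approximation. For $\lambda\ge1$, call a measurable function $f:E^B\to[0,1]$ \emph{$\lambda$-stable} if $f(x)\le\lambda f(y)$ whenever $x$ and $y$ differ in one observation. The purpose of the variables $\xi_c$ is to make $f_q$ stable with $\lambda=e^\theta$.

\begin{theo}[Relative error of resampling]\label{thm:rel}
Let $Y_1,\dots,Y_N$ be i.i.d., let $N\ge2B$, and let $f$ be $\lambda$-stable with $p=\E f(Y_1,\dots,Y_B)>0$. If $v:=8\lambda\frac BN\log\frac1p<1$, then
\[
\E\Big(\frac{U_N(f)}{p}-1\Big)^2\le\frac{v}{1-v}.
\]
\end{theo}

The classical variance bound for U-statistics gives $B/(Np)$ on the right. For $p=p^*$ and fixed $\alpha$ this is of order $T/N$, so it does not give consistency even for $T=N$. Theorem \ref{thm:rel} reaches probabilities as small as $\exp(-o(N/B))$ when $\lambda$ is bounded. It leads to our main result.

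\begin{theo}[Dimension-free calibration]\label{thm:main}
Suppose that Assumption \ref{ass} holds, $m\ge k^2$ and $2(k+1)H\le N$. For every law $P$ there are numbers $q_-<q_+$ with the following properties.
\begin{enumerate}
\item[(i)] $\displaystyle\PR(q_-\le\hat q\le q_+)\ge1-32(k+1)^3e^\theta\,\frac HN\log\frac m\alpha$.
\item[(ii)] $|a(q)/\alpha-1|\le20/k$ for all $q\in[q_-,q_+]$.
\item[(iii)] $q_+<q^\circ$ for every $q^\circ$ with $a^\circ(q^\circ)<(1-21/k)\alpha$.
\end{enumerate}
\end{theo}

For asymptotic statements, $\alpha$ is fixed, $N\to\infty$, and all other objects may depend on $N$. We ask two things of a monitoring procedure.
\begin{itemize}
\item[(L)] \emph{Exact level.} Its false alarm probability given the calibration sample tends to $\alpha$ in probability, uniformly in $P$.
\item[(O)] \emph{Oracle property with margin $r$.} Fix any $\alpha'<\alpha$. With probability tending to one, uniformly in $P$, the calibration sample is such that the following holds on every input stream: if $a^\circ(q^\circ)\le\alpha'$ and $S_t(q^\circ)>r$, then the procedure has raised an alarm by time $t$.
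\end{itemize}
Since (O) holds for every stream, it compares the procedure with the oracle under all alternatives at once, including transient changes.

\begin{cor}\label{cor:level}
Suppose that Assumption \ref{ass} holds, $m\to\infty$ and $V:=(H/N)\log m\to0$. Choose $k=\lfloor\min\{\log m,\log(1/V)\}\rfloor$ and $\theta=\log(1/(k^4V))$. Then the detector satisfies (L) and (O), uniformly over all sample spaces and scans, with margin
\[
r=(1+o(1))\frac{\log m}{\log(1/V)}.
\]
If in addition $\log\log m=o(\log(N/H))$, then
\begin{equation}\label{e:rstar}
r=(1+o(1))\,r_*,\qquad r_*:=\frac{\log(T/H)}{\log(N/H)}.
\end{equation}
\end{cor}

For the scan \eqref{e:scan}, the thresholds in \eqref{e:flag} thus exceed the oracle's by at most $2Mr$, on all scales down to $h=1$. A user who objects to randomization may set $\xi_c=0$ during monitoring. This preserves (O) and can only lower the false alarm probability.

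\begin{rem}
Every continuous statistic $\Gamma\ge0$ on $(\R^d)^H$ can be brought into the form of Assumption \ref{ass}. Let $\Gamma^{(i)}(x)$ be the infimum of $\Gamma$ over all $y$ that differ from $x$ in at most $i$ observations. For any $\eta>0$ put
\[
s_t(x;q)=(-q)_++\sum_{i=0}^H\min\{1,(\Gamma^{(i)}(x)-q)_+/\eta\}.
\]
Condition (A-2) holds because $\Gamma^{(i+1)}(y)\le\Gamma^{(i)}(x)$ when $x$ and $y$ differ in one observation. For $q\ge0$ the plain scan is the rule $\Gamma>q$. For $r\le H$, property (O) says that the detector fires whenever $\Gamma\ge q^\circ+\eta$ remains true after any $\lfloor r\rfloor$ observations are altered. This is informative for robust statistics such as medians and trimmed sums.
\end{rem}

We turn to detection delays for the scan \eqref{e:scan}. The level is exact for every $M$. For power, $M$ should not be smaller than the typical size of the noise:
\begin{equation}\label{e:M}
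\PR(|\varepsilon_{1,j}-\varepsilon_{2,j}|\le M/2)\ge1/2\qquad\text{for all }j.
\end{equation}
The dimension enters only through
\[
\omega=\max_{h\le H/2}h^{-1/2}\,\E\max_{j\le d}|\gamma_j(t,h)|\le M\sqrt{2\log(2d)},
\]
where the expectation is taken under the null hypothesis. Here and below, $C$ denotes a sufficiently large absolute constant.

\begin{cor}\label{cor:delay}
In the setting of Corollary \ref{cor:level}, use the scan \eqref{e:scan} with $b_h(q)=q\sqrt h$ and assume \eqref{e:M}. Let component $j$ have a single jump of size $\Delta$, between times $t^\star\ge0$ and $t^\star+1$. Put
\[
h=\bigg\lceil C\,\frac{\omega^2+M^2\log(T/\alpha)}{\min\{\Delta,M\}^2}\bigg\rceil .
\]
If $2h\le H$ and $t^\star+h\le T$, then component $j$ is flagged by time $t^\star+h$ with probability tending to one.
\end{cor}

For fixed $M\ge\Delta$ the delay is $O(\log(dT)/\Delta^2)$. It is $O(\log T/\Delta^2)$ if the components are so dependent that $\omega$ is bounded, and the analyst need not know whether this is the case. A logarithmic delay is unavoidable even for scalar Gaussian data \cite{YPWR}. The bound in \cite{BTDK}, for $t^\star\asymp N$, is of order $(N^{1-2\beta}\log(ed)/\Delta^2)^{1/(2-2\beta)}$ with $\beta<1/2$.

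Open-ended monitoring is obtained by recalibrating as the data accumulate. After $N$ training observations, divide time into epochs $\nu=1,2,\dots$ of lengths $m_\nu H_\nu$, where
\[
N_\nu=2^{\nu-1}N,\qquad m_\nu=\lceil\log^2N_\nu\rceil,\qquad H_\nu=\lceil N_\nu/m_\nu\rceil .
\]
In epoch $\nu$ use any scan with window bound $H_\nu$ that satisfies Assumption \ref{ass}. Calibrate it on the first $\lfloor N_\nu/2\rfloor$ observations, with $\theta=1$, $k=\lfloor\log^{1/5}N\rfloor$ and level $\alpha_\nu=1-(1-\alpha)^{1/(\nu(\nu+1))}$.

\begin{cor}\label{cor:open}
Under the null hypothesis, the probability that this procedure ever raises an alarm tends to $\alpha$, uniformly in $E$ and $P$.
\end{cor}

\section{Statistical methodology: Segmentation}\label{sec:seg}

In segmentation there is no change-free training sample. If $d$ is large, there may even be a change in some component at every time point. We show that a median of local calibrations remains valid.

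\subsection{Model and method}

Let $X_i=\mu_i+\varepsilon_i\in\R^d$ for $i=1,\dots,N$, with deterministic $\mu_i$ and i.i.d.\ noise. A time $t^\star$ is a change of component $j$ if $\mu_{t^\star,j}\ne\mu_{t^\star+1,j}$. We write $\Delta$ for the size of the jump and $\delta$ for the distance from $t^\star$ to the nearest other change of component $j$, counting $0$ and $N$ as changes for this purpose. Each component has at most $K$ changes.

We use the scan \eqref{e:scan} with $2\le H\le N/2$ and put $m=\lceil N/H\rceil$. Let $G$ be an odd integer.

\begin{alg}[Segmentation]\leavevmode
\begin{enumerate}
\item Form $G$ disjoint groups of $n=\lfloor N/G\rfloor$ consecutive observations. Apply Algorithm \ref{alg} to each group, with the above value of $m$. Let $\hat q$ be the median of the outputs $\hat q_1,\dots,\hat q_G$.
\item For $h\le H/2$ and $2h\le t\le N$, call the interval $I(t,h)=\{t-2h+1,\dots,t-1\}$ \emph{significant} for component $j$ if \eqref{e:flag} holds.
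\item In each component, go through the significant intervals in order of increasing $h$. Report an interval if it is disjoint from those already reported for that component.
\end{enumerate}
\end{alg}

Step 3 is the selection rule of \cite{BTDK}.

\subsection{Theoretical analysis}

In the following theorem, $a^\circ$ refers to the plain scan applied to the noise for $m$ cycles. The dimension and the law of the noise are arbitrary.

\begin{theo}\label{thm:seg}
Suppose that $GH\log(N/H)=o(N)$. Choose $k$ and $\theta$ as in Corollary \ref{cor:level}, with $V=(H/n)\log m$.
\begin{enumerate}
\item[(i)] If $K=o(G)$, then with probability at least $1-\alpha-o(1)$ every significant interval contains a change of its component.
\item[(ii)] If $\mu_i$ is constant on at least $2G/3$ of the groups, the conclusion of (i) holds for any $K$. Moreover, for each $\alpha'<\alpha$, with probability tending to one we have $\hat q<q^\circ$ for all $q^\circ$ with $a^\circ(q^\circ)\le\alpha'$. If there are no changes, the probability of reporting an interval tends to $\alpha$.
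\item[(iii)] In either case, let $b_h(q)=q\sqrt h$ and assume \eqref{e:M}. With probability at least $1-\alpha-o(1)$, the event in (i) occurs and every change with
\[
h^\star:=\bigg\lceil\frac{CM^2\log(dN/\alpha)}{\min\{\Delta,M\}^2}\bigg\rceil\le\min\Big\{\frac H2,\frac\delta3\Big\}
\]
is the only change of its component in a reported interval of length less than $2h^\star$.
\end{enumerate}
\end{theo}

For fixed $M\ge\Delta$, and within the range of the windows, part (iii) requires $\delta\Delta^2\gtrsim\log(dN)$. The best condition in \cite{BTDK} is $\delta\Delta^2\gg\log^{2\beta}(N)\log(ed)$ with $\beta>1/2$, for subgaussian noise and polynomially growing $d$.

\subsection{Optimality and dependence}

We first show that Corollary \ref{cor:level} cannot be improved for the class of all scans. A scalar example suffices. Let $E=\{0,1\}$ and
\begin{equation}\label{e:count}
s_t(x;q)=\mathbf 1\{H\text{ divides }t\}\sum_{i=1}^Hx_i-q .
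\end{equation}
This scan satisfies Assumption \ref{ass}. In the next theorem a procedure is any stopping rule that may use the calibration sample and additional randomization.

\begin{theo}\label{thm:lower}
Let $m\to\infty$. In each of the following cases, no procedure satisfies both (L) and (O) for the scan \eqref{e:count} with margin $r\ge0$.
\begin{enumerate}
\item[(a)] $\log m=o(N^{1/4})$, $H\log m\ge c_0N$ for some $c_0>0$, and $r=O(\log m)$.
\item[(b)] $N/H\to\infty$, $\log\log m=o(\log(N/H))$, and $r<L$ for integers $L\le\min\{H,(1-\eta)r_*\}$, where $\eta>0$ is fixed.
\end{enumerate}
This remains true if (L) is weakened to require only a level of at most $\alpha+o_P(1)$.
\end{theo}

Thus, for $m\to\infty$ and $\log T=o(N^{1/4})$, calibration of all scans with a margin $O(\log m)$ is possible if and only if $H\log(T/H)=o(N)$. For $T=N^\tau$ and $H=N^{o(1)}\to\infty$, the margin $\tau+o(1)$ is attained, and no margin below $\lceil\tau\rceil-1$ is attainable.

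Next we ask when clipping, margin and randomization can all be dropped. Consider any plain scan with a fixed threshold, for instance \eqref{e:raw} with $2h\le H$. Assumption \ref{ass} is not imposed. Let $f$ be the indicator of an alarm in cycles $1,\dots,k$, and estimate the false alarm probability $a^\circ$ by
\[
\hat a=1-\exp\{-(m/k)U_N(f)\}.
\]
For $x\in E$, replace the observation at a uniformly chosen time of cycle 1 by $x$. Let $g(x)$ be the resulting probability of an alarm in cycle 1 or 2.

\begin{theo}\label{thm:iff}
Suppose that $T\asymp N$, $H=o(N)$, $k\to\infty$ and $k^2\le m$, and that $a^\circ$ is bounded away from $0$ and $1$. Then $\hat a-a^\circ\to0$ in probability if and only if
\begin{equation}\label{e:lamperti}
N\,\PR\big(g(Y_1)>\eta\big)\to0\qquad\text{for every }\eta>0 .
\end{equation}
\end{theo}

Condition \eqref{e:lamperti} says that the sample is unlikely to contain an observation that triggers an alarm with non-negligible probability when placed among typical ones. It is the counterpart of the condition $N\,\PR(|\varepsilon_1|>\eta N^{1/2-\beta})\to0$, which characterizes the scalar H\"olderian invariance principle for $0<\beta<1/2$ \cite{RS}. For $T\asymp N$, high dimension and non-Gaussian window sums can harm resampling only through such observations.

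Finally, since $E$ is arbitrary, an observation may be a whole block of a time series. Let the noise be strictly stationary with $\beta$-mixing coefficients $\beta(\cdot)$. Cut it into blocks of length $b$ separated by gaps of length $b'$, and apply the detector to the blocks, for example through their means. The joint law of $n$ blocks is within total variation distance $n\beta(b')$ of the product law \cite[Corollary 2.7]{Yu}. With $N$, $H$ and $T$ counted in blocks, the unconditional false alarm probability therefore changes by at most $(N+H+T)\beta(b')$. Under geometric mixing, gaps of length $O(\log(N+T))$ preserve the exact asymptotic level, and no long-run covariance matrix has to be estimated. The price is a time resolution of $b+b'$.

\section{Finite-sample aspects}\label{sec:fin}

In practice $U_N(f_q)$ is replaced by an average over $R$ independently drawn index tuples, the same for all $q$. This adds at most $1/(Rp)$ to the bound in Theorem \ref{thm:rel}. For $R=\lceil k^2m/\alpha\rceil$ it adds $O(1/k)$ to the failure probability in Theorem \ref{thm:main}(i). One evaluation of the average then costs as much as running the scan on $O(k^3/\alpha)$ streams of length $T$.

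The constants in Theorem \ref{thm:main} are explicit but not optimized, and we report no simulations. Good choices of $k$ and $\theta$ for moderate $N$ remain to be studied.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Supplement}\end{center}

\noindent Section \ref{app:rel} proves the relative error bound. Sections \ref{app:seq} and \ref{app:seg} contain the proofs for monitoring and segmentation, and Section \ref{app:opt} those on optimality. The standard facts (F1)--(F7) are stated in Section \ref{app:facts}. Throughout, $\phi(y)=y\log y-y+1$ for $y\ge0$.

\section{Proof of Theorem \ref{thm:rel}}\label{app:rel}

Averaging $f$ over the permutations of its arguments changes neither $U_N(f)$ nor $p$ and preserves stability. So assume that $f$ is symmetric. Stability and $p>0$ imply that $f>0$ everywhere.

Add one more independent observation, and put $n=N+1$ and $\rho=B/n\le1/2$. For a subset $I\subset\{1,\dots,n\}$ of size $B$ write $f_I=f((Y_i)_{i\in I})$. Let $U$ be the average of all $f_I$. Let $U_i^+$ and $U_i^-$ be the averages over the sets that do and do not contain $i$. Then
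\begin{equation}\label{e:split}
U=\rho U_i^++(1-\rho)U_i^- .
\end{equation}
Each $U_i^-$ has the law of $U_N(f)$. Both $(U_i^+)_i$ and $(U_i^-)_i$ have arithmetic mean $U$, so the numbers $y_i=U_i^+/U$ have mean one. Steps 1 and 2 hold for every realization of the data.

\medskip\noindent\textbf{Step 1: $y_i\le\lambda$.}
Take $I$ uniformly among the sets containing $i$, and replace $i$ by a uniformly chosen index outside $I$. The new set is uniform among those not containing $i$. Stability gives $U_i^+\le\lambda U_i^-$. By \eqref{e:split}, $U\ge U_i^+/\lambda$.

\medskip\noindent\textbf{Step 2: an entropy bound.}
Let $Q$ be the distribution on the sets $I$ with probabilities proportional to $f_I$. Then $Q(i\in I)=\rho y_i$. Using $f_I\le1$, Jensen's inequality and Maclaurin's inequality (F2), in this order,
\[
\rho\sum_{i=1}^ny_i\log y_i+\log U
\le\E_Q\log\Big(\frac{U}{f_I}\prod_{i\in I}y_i\Big)
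\le\log\bigg(\binom nB^{-1}\sum_I\prod_{i\in I}y_i\bigg)\le0 .
\]
Since the $y_i$ have mean one, this reads $\rho\sum_i\phi(y_i)\le\log(1/U)$. On $(0,\lambda]$ we have $\phi''\ge1/\lambda$, and hence $\phi(y)\ge(y-1)^2/(2\lambda)$. With Step 1 we obtain
\begin{equation}\label{e:level1}
\rho\sum_{i=1}^n(y_i-1)^2\le2\lambda\log(1/U).
\end{equation}

\medskip\noindent\textbf{Step 3: the variance.}
By \eqref{e:split}, $U_i^--U=-\rho U(y_i-1)/(1-\rho)$. The jackknife inequality (F1) and \eqref{e:level1} give
\[
\Var U_N(f)\le\E\sum_{i=1}^n(U_i^--U)^2\le8\lambda\rho\,\E\big[U^2\log(1/U)\big].
\]
From $\log(p/U)\le p/U-1$ and $\E U=p$ we get $\E[U^2\log(p/U)]\le p^2-\E U^2\le0$. Therefore $\E[U^2\log(1/U)]\le\log(1/p)\,\E U^2$. Since $U$ is the mean of the $U_i^-$, we also have $\E U^2\le\E U_N(f)^2$. Altogether
\[
\Var U_N(f)\le v\big(p^2+\Var U_N(f)\big),
\]
and rearranging proves the theorem. \qed

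\section{Proofs for sequential detection}\label{app:seq}

\subsection{Proof of Theorem \ref{thm:main}}

A standard blocking argument relates the alarm probability over $m$ cycles to that over $k$ cycles.

\begin{lemma}\label{lem:block}
Let $\zeta_0,\zeta_1,\dots$ be i.i.d., and let $A_c=\{(\zeta_{c-1},\zeta_c)\in A\}$ for a measurable set $A$. Put $p_i=\PR(A_1\cup\dots\cup A_i)$. Let $k\ge4$, $m\ge k^2$ and $z=mp_k/k$. Then $1-e^{-z/2}\le p_m\le2z$. If $p_k\le1/2$, then also
\[
p_1\le\frac{4z}m\qquad\text{and}\qquad|p_m-(1-e^{-z})|\le\frac{8z+z^2}{k}.
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor m/(k+1)\rfloor$. For $n'\in\{n,n+1\}$ we have $|n'-m/k|\le2m/k^2\le m/(2k)$. Cover $\{1,\dots,m\}$ by $n+1$ runs of $k$ indices, each followed by a single index. The events belonging to different runs are independent, and the first $n$ runs lie in $\{1,\dots,m\}$. Hence
\[
1-(1-p_k)^n\le p_m\le1-(1-p_k)^{n+1}+(n+1)p_1 .
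\]
This gives $p_m\ge1-e^{-z/2}$. A union bound gives $p_m\le\lceil m/k\rceil p_k\le2z$.

Now let $p_k\le1/2$. The events with odd index are independent, so $e^{-2p_k}\le1-p_k\le e^{-kp_1/2}$. Thus $p_1\le4p_k/k=4z/m$ and $(n+1)p_1\le6z/k$. Since $p_k\le z/k$,
\[
|(1-p_k)^{n'}-e^{-z}|\le n'p_k^2/2+|n'p_k-z|\le z^2/k+2z/k .
\]
Combining these bounds proves the lemma.
\end{proof}

The lemma applies to the detector \eqref{e:det} and to the plain scan. In both cases $\zeta_c$ consists of the data of cycle $c$ together with $\xi_c$ (with an unused $\xi_0$), and $A_c$ is the event of an alarm in cycle $c$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first check that $f_q$ is stable with $\lambda=e^\theta$. The function $F(u)=1-\prod_c(1-u_c)$ is the probability that at least one of $k$ independent events with probabilities $u_c$ occurs. It is increasing in each $u_c$. Retaining each event independently with probability $1/\lambda$ shows that $F(u/\lambda)\ge F(u)/\lambda$. By (A-2), changing one observation lowers each $u_c=\min\{1,e^{\theta(W_c(q)-r)}\}$ by a factor of at most $\lambda$. Stability follows.

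Put $p(q)=\E f_q(Y_1,\dots,Y_B)$. By (A-1) and dominated convergence, $p$ is continuous and non-increasing, $p(-\infty)=1$, and $p(\infty)\le ke^{-\theta r}=\alpha/m$. Since $\alpha\le\ell\le1.4\alpha\le0.7$,
\[
\alpha/m<(1-1/k)p^*<(1+1/k)p^*<1/4 .
\]
We can therefore choose $q_-<q_+$ with $p(q_-)=(1+1/k)p^*$ and $p(q_+)=(1-1/k)p^*$.

(i) The map $q\mapsto U_N(f_q)$ is non-increasing. Hence $\hat q\in[q_-,q_+]$ whenever $U_N(f_{q_-})>p^*\ge U_N(f_{q_+})$. This holds if both estimates have relative error less than $1/(k+1)$. Put $v=8e^\theta(k+1)(H/N)\log(m/\alpha)$. If $v\le1/2$, then Theorem \ref{thm:rel} and Chebyshev's inequality bound the failure probability by $4(k+1)^2v$, as claimed. If $v>1/2$, the claim is trivial.

(ii) At $q_\pm$, Lemma \ref{lem:block} applies with $z=(1\mp1/k)\ell\le1.25\ell<1$. Since $1-e^{-\ell}=\alpha$,
\[
|a(q_\pm)-\alpha|\le(9z+\ell)/k\le20\alpha/k .
\]
The function $a$ is non-increasing, so the bound holds on $[q_-,q_+]$.

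(iii) The detector can raise an alarm without the plain scan doing so only if some $\xi_c$ exceeds $r$. Thus $a(q)\le a^\circ(q)+me^{-\theta r}=a^\circ(q)+\alpha/k$. For $q^\circ$ as in (iii) this gives $a(q^\circ)<(1-20/k)\alpha\le a(q_+)$, and so $q^\circ>q_+$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:level}, \ref{cor:delay} and \ref{cor:open}}

\begin{proof}[Proof of Corollary \ref{cor:level}]
We have $k\to\infty$, $\theta\sim\log(1/V)$ and $\log(km/\alpha)\sim\log m$. The conditions of Theorem \ref{thm:main} hold for large $N$, and its failure probability is $O(k^3e^\theta V)=O(1/k)$. Parts (i) and (ii) give (L). By parts (i) and (iii), with probability tending to one, $\hat q<q^\circ$ for all $q^\circ$ with $a^\circ(q^\circ)\le\alpha'$. Then $S_t(q^\circ)>r$ implies $S_t(\hat q)>r\ge r-\xi_{\lceil t/H\rceil}$, which is (O). Finally, $\log(1/V)=\log(N/H)-\log\log m$ gives \eqref{e:rstar}.
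\end{proof}

\begin{lemma}\label{lem:signal}
Assume \eqref{e:M}. Let $\mu_{i,j}$ be constant on $(t^\star-h,t^\star]$ and on $(t^\star,t^\star+h]$, with a jump of size $\Delta$ in between. For $x>0$, with probability at least $1-e^{-x}$,
\[
|\gamma_j(t^\star+h,h)|\ge h\min\{\Delta,M\}/4-M\sqrt{2hx}.
\]
\end{lemma}

\begin{proof}
Up to sign, $\gamma_j(t^\star+h,h)$ is a sum of $h$ independent copies of $\psi(\Delta+D)$, where $D=\varepsilon_{1,j}-\varepsilon_{2,j}$ is symmetric. Since $\E\psi(D)=0$,
\[
\E\psi(\Delta+D)=\int_0^\Delta\PR(|u+D|<M)\,du\ge\tfrac12\min\{\Delta,M/2\}.
\]
The claim follows from (F3).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:delay}]
Put $\Lambda=\log(T/\alpha)$ and $q^\circ=\omega+2M\sqrt\Lambda$. Under the null hypothesis, $\max_j|\gamma_j(t,h')|$ is a function of $h'$ independent difference vectors, each of which changes it by at most $2M$. By (F3) and a union bound over $t$ and $h'$,
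\[
a^\circ(q^\circ)\le(TH/2)e^{-2\Lambda}\le\alpha/2 .
\]
Hence $\hat q<q^\circ$ with probability tending to one. For large $N$ we have $\theta\ge1$ and so $r\le2\Lambda$. By Lemma \ref{lem:signal} with $x=2\Lambda$, condition \eqref{e:flag} holds at time $t^\star+h$ with probability tending to one, provided that
\[
h\min\{\Delta,M\}/4>\sqrt h\,\big(\omega+4M\sqrt\Lambda\big)+4M\Lambda .
\]
For the stated $h$, the right side is at most $(5/\sqrt C+4/C)\,h\min\{\Delta,M\}$, so $C=500$ suffices.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:open}]
For large $N$, Theorem \ref{thm:main} applies in every epoch and provides deterministic bounds $q_{\nu,\pm}$. Since $\alpha_\nu\ge\alpha/(\nu(\nu+1))$, the sum of the failure probabilities is of order at most
\[
k^3\sum_{\nu\ge1}\frac{\log\log N_\nu}{\log^2N_\nu}=O\Big(\frac{k^3\log\log N}{\log N}\Big)=o(1).
\]
Outside an event of probability $o(1)$, the alarm event thus lies between the alarm events for the deterministic thresholds $(q_{\nu,+})_\nu$ and $(q_{\nu,-})_\nu$. This step needs no independence between calibration and monitoring.

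For either sequence of thresholds, ignore the alarms in the first cycle of each epoch. By Lemma \ref{lem:block}, those of epoch $\nu$ have probability $O(\alpha_\nu/m_\nu)$. The remaining alarm events are independent across epochs and have probabilities $\alpha_\nu(1+O(1/k))$, uniformly in $\nu$. Since $\sum_\nu\alpha_\nu<\infty$, the total alarm probability tends to $1-\prod_\nu(1-\alpha_\nu)=\alpha$.
\end{proof}

\section{Proofs for segmentation}\label{app:seg}

We prove Theorem \ref{thm:seg}. The assumptions give $m\to\infty$ and $V\to0$, and the choice of $k$ and $\theta$ gives $k\to\infty$ and $k^3e^\theta V\to0$. Extend the noise to an i.i.d.\ sequence indexed by $1-H,\dots,mH$, and define $p(q)$, $a(q)$ and $q_\pm$ for the law of the noise.

If $I(t,h)$ contains no change of component $j$, then $\gamma_j(t,h)$ equals the same statistic computed from the noise. Hence, for every deterministic $q$,
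\begin{equation}\label{e:false}
\PR(\text{some significant interval contains no change})\le a(q)+\PR(\hat q<q).
\end{equation}

\noindent\textbf{Proof of (i).}
Fix $\eta\in(0,1/3]$ and choose $q$ with $p(q)=(1+3\eta)p^*$. By Lemma \ref{lem:block}, $a(q)\to1-e^{-(1+3\eta)\ell}$. Since $\eta$ is arbitrary, it suffices by \eqref{e:false} to show that $\PR(\hat q<q)\to0$.

Let $J_u$ be the set of components whose mean is constant on group $u$. Let $f^u$ be $f_q$ with the maximum in \eqref{e:scan} restricted to $J_u$, and $f^u=0$ if $J_u$ is empty. This function is $e^\theta$-stable and at most $f_q$. On group $u$ it takes the same values on the data as on the noise. Let $p^u$ be its expectation under the law of the noise.

Let $A^j$ be the event that component $j$ of the noise raises an alarm in cycles $1,\dots,k$ at threshold $q$. Then $p(q)=\PR(\bigcup_jA^j)$ and $p^u=\PR(\bigcup_{j\in J_u}A^j)$. Each $j$ belongs to all but at most $K$ of the sets $J_u$. So if the first union occurs, the second occurs for all but at most $K$ values of $u$. Taking expectations,
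\[
\sum_{u=1}^G\big(p(q)-p^u\big)\le Kp(q).
\]
The summands are non-negative. Hence all but at most $K/\eta$ groups satisfy
\[
p^u\ge(1-\eta)p(q)\ge(1+\eta)p^* .
\]
For such a group, $\hat q_u<q$ implies $U_n(f^u)\le U_n(f_q)\le p^*$. By Theorem \ref{thm:rel} this has probability $O(ke^\theta V/\eta^2)=o(1)$, uniformly in $u$. The expected fraction of groups with $\hat q_u<q$ is therefore at most $K/(\eta G)+o(1)=o(1)$. Markov's inequality shows that the median is at least $q$ with probability tending to one.

\medskip\noindent\textbf{Proof of (ii).}
On a group with constant mean, Theorem \ref{thm:main} gives $\PR(\hat q_u\notin[q_-,q_+])=o(1)$. By Markov's inequality, with probability tending to one fewer than $G/6$ of these groups fail. Then more than half of all $\hat q_u$ lie in $[q_-,q_+]$, and so does $\hat q$. Coverage follows from \eqref{e:false} with $q=q_-$, and the comparison with $q^\circ$ from Theorem \ref{thm:main}(iii).

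If there are no changes and $\hat q\le q_+$, any alarm at threshold $q_+$ in cycles $2,\dots,m-1$ produces a significant interval. By Lemma \ref{lem:block}, such an alarm has probability at least $a(q_+)-O(1/m)=\alpha-o(1)$.

\medskip\noindent\textbf{Proof of (iii).}
We first show that $\hat q\le\bar q:=M\sqrt{2\log(4dN^2/\alpha)}$ for all data. Draw an ordered sample without replacement from a group. Given the unordered pairs of indices that enter $\gamma_j(t,h)$, the orders within the pairs are independent and uniform. Since $\psi$ is odd, $\gamma_j(t,h)$ is then a sum of $h$ terms bounded by $M$ with independent random signs. Moreover, $f_q\le\mathbf 1\{\max_cW_c(q)>0\}+ke^{-\theta r}$. By (F3), a union bound and $m\le2N/H$,
\[
U_n(f_{\bar q})\le kH\cdot\frac H2\cdot2d\,e^{-\bar q^2/(2M^2)}+\frac\alpha m\le\frac{k\alpha}{2m}+\frac\alpha m\le p^* .
\]
So every $\hat q_u$ is at most $\bar q$.

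Put $\Lambda=\log(dN/\alpha)$. For large $N$ we have $\bar q\le3M\sqrt\Lambda$ and $r\le2\Lambda$. Apply Lemma \ref{lem:signal} with $x=2\Lambda$ to each of the at most $dN$ changes covered by (iii). For $C=500$,
\[
h^\star\min\{\Delta,M\}/4>5M\sqrt{h^\star\Lambda}+4M\Lambda .
\]
Hence, with probability tending to one, $I(t^\star+h^\star,h^\star)$ is significant for all these changes.

Each such interval is either reported or meets a reported interval with $h\le h^\star$. In both cases there is a reported interval of length less than $2h^\star$ whose points are at distance less than $3h^\star\le\delta$ from $t^\star$. On the event in (i) it contains a change, and this change can only be $t^\star$. \qed

\section{Proofs on optimality}\label{app:opt}

\subsection{Proof of Theorem \ref{thm:lower}}

For the scan \eqref{e:count} we have $W_c(q)=\Sigma_c-q$, where the cycle sums $\Sigma_c$ are independent copies of a binomial variable $\Sigma$. In each part we exhibit two laws $P_0$ and $P_1$ that the calibration sample cannot reliably distinguish. We then show that (O) under $P_0$ contradicts the level under $P_1$.

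\medskip\noindent\textbf{Proof of (a).}
The assumptions give $\log^3m/H\le\log^4m/(c_0N)\to0$. Put $\kappa=\sqrt{c_0/8}$. Define $x$ by $m\bar\Phi(x)=\ell e^{-\kappa}$, where $\bar\Phi$ is the standard normal tail. Then $x^2\sim2\log m$, $x=o(H^{1/6})$ and $r/\sqrt H=o(1/x)$. Put
\[
q^\circ=\frac{H+x\sqrt H}{2},\qquad w=\frac{\kappa}{x\sqrt H},
\]
and let $P_0$ and $P_1$ be Bernoulli with means $1/2$ and $1/2+w$.

By (F6), both $mP_0(\Sigma>q^\circ)$ and $mP_0(\Sigma>q^\circ+r)$ tend to $\ell e^{-\kappa}$. In particular, under $P_0$ the number $a^\circ(q^\circ)$ has a limit below $\alpha$. Let $\mathcal E$ be the set of calibration samples for which the procedure raises an alarm on every stream with $\max_c\Sigma_c>q^\circ+r$. Property (O) gives $P_0^{\otimes N}(\mathcal E)\to1$. For large $N$,
\[
\KL(P_1^{\otimes N}\|P_0^{\otimes N})\le4Nw^2\le4\kappa^2/c_0=1/2 .
\]
By Pinsker's inequality, $P_1^{\otimes N}(\mathcal E)\ge1/2-o(1)$.

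The likelihood ratio of $\Sigma$ under $P_1$ and $P_0$ is increasing. Its logarithm at $q^\circ$ is
\[
\frac H2\log(1-4w^2)+\frac{x\sqrt H}{2}\log\frac{1+2w}{1-2w}\to2\kappa .
\]
Hence $\liminf mP_1(\Sigma>q^\circ+r)\ge\ell e^{\kappa}$. On $\mathcal E$, the conditional false alarm probability under $P_1$ is therefore at least $1-\exp(-\ell e^\kappa)-o(1)$. This is bounded away from $\alpha$ from above, a contradiction.

\medskip\noindent\textbf{Proof of (b).}
Let $P_0$ be the point mass at zero and $P_1$ the Bernoulli law with mean $1/(4N)$. Under $P_0$ we have $a^\circ(0)=0$. By (O) and $r<L$, after a calibration sample of zeros the procedure raises an alarm on every stream with $\max_c\Sigma_c\ge L$, for all large $N$. Under $P_1$ this calibration sample has probability at least $3/4$. Moreover,
\[
P_1(\Sigma\ge L)\ge\binom HL(4N)^{-L}\Big(1-\frac1{4N}\Big)^H\ge\frac34\Big(\frac{H}{4NL}\Big)^L .
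\]
Since $1\le L\le\log m$ for large $N$,
\[
L\log(4NL/H)=(1+o(1))L\log(N/H)\le(1-\eta+o(1))\log m .
\]
Thus $mP_1(\Sigma\ge L)\to\infty$. With probability at least $3/4$ under $P_1$, the conditional false alarm probability tends to one. \qed

\subsection{Proof of Theorem \ref{thm:iff}}

Let $p=\E f$, $z=mp/k$ and $\rho=B/N$, where $B=(k+1)H$. By the first part of Lemma \ref{lem:block}, $z$ is bounded away from $0$ and $\infty$. Hence $p\asymp k/m\asymp\rho\to0$. By the second part, $a^\circ=1-e^{-z}+o(1)$. So $\hat a-a^\circ\to0$ in probability if and only if $U_N(f)/p\to1$ in probability.

\medskip\noindent\textbf{Reduction to a sum.}
Let $\bar f$ be the symmetrization of $f$, and put $\bar g(x)=\E\bar f(x,Y_2,\dots,Y_B)$. By (F4),
\[
U_N(f)-p=\rho Z+R_N,\qquad Z=\sum_{i=1}^N(\bar g(Y_i)-p),\qquad\E R_N^2\le\rho^2p=o(p^2).
\]
Consistency is therefore equivalent to $Z\to0$ in probability.

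The number $\bar g(x)$ is the probability of an alarm in cycles $1,\dots,k$ after $x$ is placed at a uniform time in cycles $0,\dots,k$. An observation in cycle $c$ affects only the alarms in cycles $c$ and $c+1$. Given that $x$ is placed in a cycle $c\in\{1,\dots,k-1\}$, the alarm probability thus lies in $[g(x),g(x)+p]$. It follows that $\sup_x|\bar g(x)-g(x)|\le p+2/(k+1)\to0$. We may therefore replace $g$ by $\bar g$ in \eqref{e:lamperti}.

\medskip\noindent\textbf{Necessity.}
Suppose that $Z\to0$ in probability. Let $(Y_i')$ be an independent copy of the sample, and apply L\'evy's inequality (F7) to the variables $\bar g(Y_i)-\bar g(Y_i')$. Their largest absolute value tends to zero in probability. As they are i.i.d., $N\,\PR(|\bar g(Y_1)-\bar g(Y_1')|>\eta)\to0$. By independence and Markov's inequality,
\[
\PR(|\bar g(Y_1)-\bar g(Y_1')|>\eta)\ge\PR(\bar g(Y_1)>2\eta)\,(1-p/\eta).
\]
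This proves \eqref{e:lamperti}.

\medskip\noindent\textbf{Sufficiency.}
The law with density $\bar f/p$ with respect to $P^{\otimes B}$ has relative entropy at most $\log(1/p)$. Each of its marginals has density $\bar g/p$ with respect to $P$. By (F5),
\[
B\,\E\phi(\bar g(Y_1)/p)\le\log(1/p).
\]
The function
\[
\frac{\phi(y)}{(y-1)^2}=\int_0^1\frac{1-u}{1+u(y-1)}\,du
\]
is decreasing, and at any $y_0\ge e^2$ it is at least $(\log y_0)/(2y_0)$. Take $y_0=\eta/p$ and split according to whether $\bar g(Y_1)\le\eta$. For large $N$ this gives
\[
\E Z^2=N\,\E(\bar g(Y_1)-p)^2\le2\eta\,\frac p\rho\,\frac{\log(1/p)}{\log(\eta/p)}+N\,\PR(\bar g(Y_1)>\eta).
\]
Under \eqref{e:lamperti}, $\limsup\E Z^2\le2\eta\limsup(p/\rho)$ for every $\eta>0$. Hence $Z\to0$ in probability. \qed

\section{Background results}\label{app:facts}

\begin{enumerate}
\item[(F1)] \emph{Jackknife inequality} \cite{ES}. Let $\Psi$ be a symmetric, square integrable statistic of $n-1$ i.i.d.\ variables. Given $n$ such variables, let $\Psi_{(i)}$ be its value with the $i$th left out, and let $\bar\Psi$ be the mean of the $\Psi_{(i)}$. Then $\Var\Psi\le\E\sum_{i=1}^n(\Psi_{(i)}-\bar\Psi)^2$.
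\item[(F2)] \emph{Maclaurin's inequality.} For $y_1,\dots,y_n\ge0$ and $1\le B\le n$,
\[
\binom nB^{-1}\sum_{|I|=B}\prod_{i\in I}y_i\le\Big(\frac1n\sum_{i=1}^ny_i\Big)^B .
\]
\item[(F3)] \emph{Bounded differences} \cite[Theorem 6.2]{BLM}. Let $\Psi$ be a function of $h$ independent variables, each of which changes it by at most $2M$. Then $\PR(\Psi-\E\Psi>M\sqrt{2hx})\le e^{-x}$ for $x>0$.
\item[(F4)] \emph{Hoeffding's decomposition} \cite{Hoe}. Let $\bar f$ be a bounded symmetric kernel of order $B\le N$, and let $\sigma_i^2$ be the variance of its $i$th degenerate projection. Then $\Var\bar f=\sum_{i\ge1}\binom Bi\sigma_i^2$. The remainder of $U_N(\bar f)$ after its mean and linear term has variance
\[
\sum_{i\ge2}\binom Bi^2\binom Ni^{-1}\sigma_i^2\le(B/N)^2\Var\bar f .
\]
\item[(F5)] \emph{Superadditivity of relative entropy.} If $Q$ is a law on $E^B$ with marginals $Q_i$, then $\sum_i\KL(Q_i\|P)\le\KL(Q\|P^{\otimes B})$.
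\item[(F6)] \emph{Moderate deviations} \cite[Section VII.6]{Fel}. Let $\Sigma$ be binomial with parameters $H$ and $1/2$. If $y\to\infty$ and $y=o(H^{1/6})$, then $\PR(\Sigma>(H+y\sqrt H)/2)\sim\bar\Phi(y)$.
\item[(F7)] \emph{L\'evy's inequality} \cite[Proposition 2.3]{LT}. For independent symmetric variables $\zeta_i$ and $\eta>0$, we have $\PR(\max_i|\zeta_i|>\eta)\le2\,\PR(|\sum_i\zeta_i|>\eta)$.
\end{enumerate}

\end{document}
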